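# SHARP CONDITIONS ON THE INERTIAL TERM IN SUBGRADIENT EXTRAGRADIENT ALGORITHMS FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITH FIXED POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence of inertial viscosity algorithms is usually derived from the safeguard $0\le\alpha_n\le\alpha$, $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n=o(\beta_n)$, where $\beta_n$ is the viscosity parameter. We weaken this safeguard in Ceng's subgradient extragradient algorithms, run with standard step-sizes. The bifunction is pseudomonotone, of Lipschitz type and weakly upper semicontinuous, and the mappings are quasi-nonexpansive with the demiclosedness property. No tolerance $\varepsilon_n$ is needed if $\alpha$ is at most an explicit number $\alpha_*\in(0,1)$. The condition $\varepsilon_n=o(\sqrt{\beta_n})$ suffices if $\alpha<1$, and also if $\alpha=1$ and $1/\beta_n$ has bounded increments. These results are exact in dimension at least three when the averaging weights are constant, $\varepsilon_n$ is nonincreasing and $1/\beta_n$ has bounded increments. In that setting, convergence of all runs on all problems is equivalent to $\varepsilon_n=o(\sqrt{\beta_n})$ for $\alpha_*<\alpha\le1$, and to $\varepsilon_n=o(\beta_n)$ for $\alpha>1$.

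**Keywords.** Inertial method; Subgradient extragradient method; Pseudomonotone equilibrium problem; Fixed point; Strong convergence.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $S:\mathcal H\to\mathcal H$ with nonempty fixed point set $\mathrm{Fix}(S)$ is *quasi-nonexpansive* if $\|Sx-q\|\le\|x-q\|$ for all $x\in\mathcal H$ and $q\in\mathrm{Fix}(S)$. The mapping $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $Sx=x$. Nonexpansive mappings with a fixed point have both properties.

The equilibrium problem for a bifunction $\Theta$ asks for a point of
$$\mathrm{EP}(\Theta)=\{x\in C:\Theta(x,y)\ge0,\ \forall y\in C\}.$$
Korpelevich's extragradient method [2] was carried over to this problem in [4]. Its half-space variant, due to Censor, Gibali and Reich [3], was studied in this setting in [5]. Ceng [1] added fixed point constraints, a viscosity step of size $\beta_n$ and the extrapolation $x_n+\alpha_n(x_n-x_{n-1})$. His strong convergence theorems assume
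$$0\le\alpha_n\le\bar\alpha_n:=\min\Big\{\alpha,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\}\tag{1.1}$$
with $\varepsilon_n=o(\beta_n)$. Here $\bar\alpha_n=\alpha$ if $x_n=x_{n-1}$. This rule is standard in related and later work; see, e.g., [6, 7, 8]. It treats the inertial term as an arbitrary error, which must be small compared with the viscosity step.

A second line of work uses the direction of the inertial term. Alvarez and Attouch [9] proved weak convergence of the inertial proximal method in two cases: when $\sup\alpha_n<1$ and $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$, and when $\{\alpha_n\}$ is nondecreasing with $\sup\alpha_n<1/3$. Relaxed iterations are treated in [10, 11], and equilibrium problems in [12]. Conditions of this kind were combined with strongly convergent schemes by Maingé [13] and by Shehu, Li and Dong [14]. The results of this line known to us require summability, monotonicity of $\{\alpha_n\}$, or a relation between consecutive parameters.

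In this paper, we find how large the inertial term in the algorithms of [1] may be. Under the standing assumptions of Section 3, and with $\alpha_*$ defined there, each row of the following table gives strong convergence for every choice of $\alpha_n$ in (1.1).

| Bound $\alpha$ | Condition on $\varepsilon_n$ |
|---|---|
| $\alpha\le\alpha_*$ | none |
| $\alpha_*<\alpha<1$ | $\varepsilon_n^2=o(\beta_n)$ on average (Definition 2.1) |
| $\alpha=1$ | $\varepsilon_n^2=o(\beta_n)$, provided $\beta_n^{-1/2}$ has bounded increments |
| $\alpha>1$ | $\varepsilon_n=o(\beta_n)$, as in [1] |

We also prove that these conditions are necessary. For this we assume constant averaging weights, nonincreasing $\{\varepsilon_n\}$, $\dim\mathcal H\ge3$ and, in the last two rows, bounded increments of $1/\beta_n$.

The equation defining $\alpha_*$ is the known boundary between inertia and relaxation for constant parameters [9, 10, 11]. The first row allows arbitrary sequences in the closed interval $[0,\alpha_*]$. The weights $t_n$ in our proofs come from Attouch and Cabot [10], and second differences of the iterates are also used in [11]. That inertia can destabilize a rotation is known; see [15]. Our main counterexample converts such an oscillation, of size $\varepsilon_n$, into a drift of size $\varepsilon_n^2$ along the solution set.

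## 2. PRELIMINARIES

We impose the following conditions on $\Theta:\mathcal H\times\mathcal H\to\mathbb R$:

- (A1) $\Theta(x,x)=0$ for all $x$, and $\Theta(x,y)\ge0$ implies $\Theta(y,x)\le0$ for $x,y\in C$;
- (A2) $\Theta(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for every $x$;
- (A3) $\Theta(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for every $y\in C$;
- (A4) there are $c_1,c_2>0$ such that, for all $x,y,z\in\mathcal H$,
$$\Theta(x,z)-\Theta(x,y)-\Theta(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

By Minty's argument (see [20]), $\mathrm{EP}(\Theta)=\{x\in C:\Theta(y,x)\le0,\ \forall y\in C\}$, so this set is closed and convex. So is the fixed point set of a quasi-nonexpansive mapping.

Let $\varphi$ be convex and continuous, and let $u$ minimize $\varphi+\frac12\|p-\cdot\|^2$ over a closed convex set $K$. Then $p-u\in\partial\varphi(u)+N_K(u)$, where $N_K$ is the normal cone. Hence
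$$\varphi(y)-\varphi(u)\ge\langle p-u,y-u\rangle,\quad\forall y\in K.\tag{2.1}$$
For convex combinations we have
$$\Big\|\sum_i a_iv_i\Big\|^2=\sum_i a_i\|v_i\|^2-\sum_{i<j}a_ia_j\|v_i-v_j\|^2.\tag{2.2}$$

We write $t^+=\max\{t,0\}$. From now on, $\{\beta_n\}\subset(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$. The next notion is of the type used for noise in stochastic approximation [16].

**Definition 2.1.** A sequence $a_n\ge0$ is *negligible* if for every $\delta>0$ there is $k_0$ such that
$$\sum_{n=k}^la_n\le\delta\Big(1+\sum_{n=k}^l\beta_n\Big),\quad\forall\, l\ge k\ge k_0.$$

Summable sequences and sequences of order $o(\beta_n)$ are negligible. Negligible sequences tend to zero. The class is stable under sums, positive multiples, shifts of the index and passage to smaller sequences.

We call $\{\beta_n\}$ *regular* if, for some $K$,
$$1/\beta_1\le K\quad\text{and}\quad|1/\beta_{n+1}-1/\beta_n|\le K,\quad\forall n\ge1.\tag{2.3}$$
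Examples are $\beta_n=(n+1)^{-s}$ with $0<s\le1$.

**Lemma 2.1.** *Assume (2.3), and let $I_n$ be the set of integers in $[n-1/(2K\beta_n),n]$. Then $I_n\subset[n/2,n]$, and $\frac23\beta_n\le\beta_j\le2\beta_n$ for $j\in I_n$. Every nonincreasing negligible sequence is $o(\beta_n)$.*

*Proof.* The first assertions follow from $1/\beta_n\le Kn$ and $|1/\beta_j-1/\beta_n|\le1/(2\beta_n)$. If $\{a_n\}$ is nonincreasing and $a_n\ge\delta\beta_n$, then
$$\sum_{j\in I_n}\Big(a_j-\frac\delta4\beta_j\Big)\ge\frac\delta2\beta_n|I_n|\ge\frac\delta{4K}.$$
For a negligible sequence and fixed $\delta>0$, this can occur only finitely often. $\square$

The following lemma is a multi-step version of the lemmas of Maingé [17] and of He and Yang [18].

**Lemma 2.2.** *Let $\ell>0$, $W_n,D_n\ge0$ and $\psi_n\in\mathbb R$, and let $\{a_n\}$ be negligible. Suppose that $\psi_n^+=o(1+W_n)$ and, for large $n$,*
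$$W_{n+1}\le W_n-D_n+\psi_n+a_n(1+W_n).\tag{2.4}$$
*Call a sequence $n_k\to\infty$ slow if $W_{n_k}\ge\ell$ and $D_{n_k+j}=o(R_k^2)$ for every fixed $j\ge0$, where $R_k=(1+W_{n_k})^{1/2}$. If*
$$\limsup_{k\to\infty}\frac{\psi_{n_k}}{\beta_{n_k}R_k^2}<0\tag{2.5}$$
*for every slow sequence, then $\limsup_nW_n\le\ell$.*

*Proof.* Put $L_n=\log(1+W_n)$, $D_n'=D_n/(1+W_n)$ and $\psi_n'=\psi_n/(1+W_n)$. For large $n$,
$$L_{n+1}\le L_n-D_n'+\psi_n'+a_n.$$
In particular, $\limsup(L_{n+1}-L_n)\le0$.

There is an integer $J\ge1$ such that every $n\ge J$ with $W_n\ge\ell$ satisfies
$$\psi_n'\le-\beta_n/J\quad\text{or}\quad\max_{0\le j\le J}D'_{n+j}\ge1/J.$$
Otherwise, counterexamples for $J=1,2,\dots$ would form a slow sequence violating (2.5).

Let $k$ be large, and suppose that $W_n\ge\ell$ for $k\le n\le l$. The first alternative fails for at most $J+J(J+1)\sum_{n=k}^lD_n'$ of these indices. Since $o_k:=\sup_{n\ge k}(\psi_n'+\beta_n/J)^+\to0$, we may assume $J(J+1)o_k\le1$. Summation and negligibility give
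$$L_{l+1}\le L_k+Jo_k+\sum_{n=k}^l\Big(a_n-\frac{\beta_n}J\Big)\le L_k+o(1)-\frac1{2J}\sum_{n=k}^l\beta_n,$$
where $o(1)\to0$ as $k\to\infty$, uniformly in $l$. Since $\sum\beta_n=\infty$, we have $W_n<\ell$ infinitely often. If $W_{k-1}<\ell\le W_k$, then $L_k\le\log(1+\ell)+o(1)$. The last display preserves this bound until $W_n$ next falls below $\ell$. $\square$

## 3. MAIN RESULTS

The standing assumptions of this section are as follows.

- $\Theta$ satisfies (A1)–(A4).
- $T_0=T,T_1,\dots,T_N$ are quasi-nonexpansive on $\mathcal H$, each $I-T_i$ is demiclosed at zero, and $\Omega=\bigcap_{i=0}^N\mathrm{Fix}(T_i)\cap\mathrm{EP}(\Theta)\ne\emptyset$.
- $f$ is $\zeta$-Lipschitz, $F$ is Lipschitz and $\eta$-strongly monotone, $\nu>0$, and $2\omega:=\nu\eta-\zeta>0$.
- $\{\beta_n\}$ is as in Section 2, and $\{\gamma_n\},\{\sigma_n\}$ lie in a compact subinterval of $(0,1)$.

The mapping $B=\nu F-f$ is Lipschitz and $2\omega$-strongly monotone. Hence there is exactly one $x^*\in\Omega$ with
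$$\langle Bx^*,q-x^*\rangle\ge0,\quad\forall q\in\Omega.$$
Let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. Put $\theta=\inf_n\gamma_n\sigma_n$ and $\rho=\theta/(1-\theta)$. Define $\alpha_*$ as the unique root in $(0,1)$ of
$$\alpha_*(1+\alpha_*)=\rho(1-\alpha_*)^2.$$
For instance, $\alpha_*=1/3$ when $\theta=1/2$.

**Algorithm 3.1.** *Initial Step:* Take $x_0,x_1\in\mathcal H$ and $\mu\in(0,1]$.

*Iterative Steps:* For $n\ge1$, proceed as follows.

*Step 1.* Choose $\alpha_n\ge0$ and set $p_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2.* With a step-size $\lambda_n>0$, compute
$$y_n=\operatorname{argmin}\{\lambda_n\Theta(p_n,y)+\tfrac12\|p_n-y\|^2:y\in C\}.$$

*Step 3.* Take $g_n\in\partial\Theta(p_n,\cdot)(y_n)$ with $p_n-\lambda_ng_n-y_n\in N_C(y_n)$. Put $C_n=\{z:\langle p_n-\lambda_ng_n-y_n,z-y_n\rangle\le0\}$, which contains $C$, and compute
$$z_n=\operatorname{argmin}\{\mu\lambda_n\Theta(y_n,y)+\tfrac12\|p_n-y\|^2:y\in C_n\}.$$

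*Step 4.* Set $v_n=\sigma_np_n+(1-\sigma_n)T_{[n]}p_n$ and
$$x_{n+1}=\beta_nf(z_n)+\gamma_nv_n+((1-\gamma_n)I-\beta_n\nu F)Tz_n.$$

**Algorithm 3.2.** This is Algorithm 3.1 with $T_{[n]}p_n$ and $Tz_n$ interchanged in Step 4.

Write $E_n=\Theta(p_n,z_n)-\Theta(p_n,y_n)-\Theta(y_n,z_n)$ and $Q_n=\|p_n-y_n\|^2+\|y_n-z_n\|^2$. Our last standing assumption is that, for some $\bar\delta\in(0,1)$,
$$\inf_n\lambda_n>0\quad\text{and}\quad2\lambda_nE_n\le\bar\delta Q_n\ \text{ for large }n.\tag{3.1}$$

**Remark 3.1.** (i) Condition (3.1) holds if $\{\lambda_n\}$ lies in a compact subinterval of $(0,1/(2\max\{c_1,c_2\}))$. It also holds for the usual adaptive rule (see [19]): $\lambda_{n+1}=\min\{\lambda_n,\delta Q_n/(2E_n)\}$ if $E_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise, where $\delta\in(0,1)$. Indeed, by (A4), these step-sizes decrease to a positive limit.

(ii) The algorithms are those of [1], with three adjustments. First, the step-size formula printed there has numerator $\mu\Theta(y_n,z_n)$, which may vanish. We use (3.1) instead; it follows from the bounds on $\lambda_n$ on which the proofs in [1] rely. Second, we state (A4) on $\mathcal H$, because it is applied, here and in [1], at points outside $C$. Third, we specify $g_n$ so that $C\subset C_n$. The assumptions of [1] on the mappings and on $\nu$ imply ours.

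Put $\Delta_n=x_n-x_{n-1}$ and $m_n=\alpha_n\|\Delta_n\|$. Thus (1.1) means $0\le\alpha_n\le\alpha$ and $m_n\le\varepsilon_n$.

**Theorem 3.1.** *Under the standing assumptions, let $\{x_n\}$ be generated by Algorithm 3.1 or 3.2. Then $x_n\to x^*$ in each of the following cases:*

- *(a) $\alpha_n\le\alpha_*$ for all $n$;*
- *(b) $\sup_n\alpha_n<1$ and $\{m_n^2\}$ is negligible;*
- *(c) $\alpha_n\le1$ for all $n$, $m_n^2=o(\beta_n)$, and $\sup_n|\beta_{n+1}^{-1/2}-\beta_n^{-1/2}|<\infty$;*
- *(d) $\{m_n\}$ is negligible.*

*Proof.* Both algorithms have the form
$$x_{n+1}=s_n-\beta_nb_n.\tag{3.2}$$
Here $s_n$ is a convex combination of $p_n$, $T_{[n]}p_n$ and $Tz_n$. Its weights are bounded away from zero, and the weight of $p_n$ is $\gamma_n\sigma_n$. The vector $b_n$ is $\nu FTz_n-f(z_n)$ or $\nu FT_{[n]}p_n-f(z_n)$. After a translation, we assume $x^*=0$. Set
$$\Gamma_n=\|x_n\|^2,\qquad\chi_n=\big(-2\langle B0,p_n\rangle-\omega\|p_n\|^2\big)^+,$$
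$$e_n=\|p_n-y_n\|+\|y_n-z_n\|+\|p_n-T_{[n]}p_n\|+\|p_n-Tz_n\|.$$
The sequence $\{\chi_n\}$ is bounded, and $\chi_n=0$ when $\|p_n\|\ge2\|B0\|/\omega$. Below, $n$ is large and $M$ denotes a constant that may change from line to line.

*Step 1. Basic estimates.*

We have $0\in C_n$ and, by (A1), $\Theta(y_n,0)\le0$. Hence (2.1) gives
$$-\mu\lambda_n\Theta(y_n,z_n)\ge\langle p_n-z_n,-z_n\rangle.$$
Since $z_n\in C_n$ and $g_n$ is a subgradient,
$$\lambda_n(\Theta(p_n,z_n)-\Theta(p_n,y_n))\ge\langle p_n-y_n,z_n-y_n\rangle.$$
Add $\mu$ times the second inequality to the first, expand the inner products and use (3.1). This yields
$$\|z_n\|^2\le\|p_n\|^2-(1-\mu)\|p_n-z_n\|^2-\mu(1-\bar\delta)Q_n.$$
Also $\|Tz_n\|\le\|z_n\|$ and $\|T_{[n]}p_n\|\le\|p_n\|$. In particular, $s_n=\theta p_n+(1-\theta)s_n'$ with $\|s_n'\|\le\|p_n\|$. Applying (2.2) to both representations of $s_n$, we obtain $c>0$ such that
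$$\|s_n\|^2\le\|p_n\|^2-\max\{2ce_n^2,\ \rho\|s_n-p_n\|^2\}.\tag{3.3}$$
Since $\|b_n-Bp_n\|\le Me_n$, we get
$$\|s_n-p_n\|\le e_n\le M\|p_n\|,\qquad\|b_n\|\le M(1+\|p_n\|).\tag{3.4}$$
Strong monotonicity gives $-2\langle Bp_n,p_n\rangle\le\chi_n-3\omega\|p_n\|^2$, and therefore
$$-2\langle b_n,s_n\rangle\le\chi_n-3\omega\|p_n\|^2+Me_n(1+\|p_n\|).\tag{3.5}$$
From (3.2)–(3.5), Young's inequality and $\beta_n\to0$, we conclude that
$$\Gamma_{n+1}\le\|p_n\|^2-ce_n^2+\beta_n(\chi_n-2\omega\|p_n\|^2)+M\beta_n^2,\tag{3.6}$$
$$\|\Delta_{n+1}\|\le m_n+e_n+M\beta_n(1+\|p_n\|).\tag{3.7}$$
Finally, $h_n:=2\alpha_n\langle x_n,\Delta_n\rangle$ satisfies
$$\|p_n\|^2=\Gamma_n+h_n+m_n^2,\qquad h_{n+1}=\alpha_{n+1}\big(\Gamma_{n+1}-\Gamma_n+\|\Delta_{n+1}\|^2\big).\tag{3.8}$$

*Step 2. Let $n_k\to\infty$ and $R_k\ge1$. We show that $\chi_{n_k}=o(R_k^2)$ whenever*
$$e_{n_k+j}+m_{n_k+j}=o(R_k)\quad\text{for every fixed }j\ge0.\tag{3.9}$$

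Otherwise, pass to a subsequence on which $\chi_{n_k}/R_k^2$ is bounded away from zero. Then $\{R_k\}$ and $\{p_{n_k}\}$ are bounded. We may assume that $p_{n_k}\rightharpoonup q$ and that $[n_k]$ is constant. The estimate
$$\|p_{n+1}-p_n\|\le m_{n+1}+e_n+M\beta_n(1+\|p_n\|)$$
gives $p_{n_k+j}\rightharpoonup q$ for every $j$. Moreover, $y_{n_k}\rightharpoonup q$, $z_{n_k}\rightharpoonup q$ and $\|z_n-Tz_n\|\le e_n$. Thus $q\in C$ and, by demiclosedness, $q\in\bigcap_{i=0}^N\mathrm{Fix}(T_i)$.

Fix $y\in C$ and $t\in(0,1)$. Apply (2.1) to $y_n$ with the test point $y_n+t(y-y_n)$, and then use (A4) and convexity. We obtain
$$\frac t{\lambda_n}\langle p_n-y_n,y-y_n\rangle\le t\Theta(y_n,y)+c_1\|p_n-y_n\|^2+c_2t^2\|y-y_n\|^2.$$
Divide by $t$, let $n=n_k\to\infty$, and then let $t\downarrow0$. By (A3), $\Theta(q,y)\ge0$. Hence $q\in\Omega$ and $\langle B0,q\rangle\ge0$. This forces $\chi_{n_k}\to0$, a contradiction.

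We shall apply Lemma 2.2 with arbitrary $\ell>0$. By what we just proved, a slow sequence satisfying (3.9) and $\|p_{n_k}\|^2=W_{n_k}+o(R_k^2)$ also satisfies
$$\limsup_k\frac{M\chi_{n_k}-\omega\|p_{n_k}\|^2}{R_k^2}\le-\frac{\omega\ell}{1+\ell}.\tag{3.10}$$

*Step 3. Case (d).*

We have $\|p_n\|^2\le\Gamma_n+(m_n+m_n^2)(1+\Gamma_n)$. By (3.6), inequality (2.4) holds with
$$W_n=\Gamma_n,\quad D_n=ce_n^2,\quad\psi_n=\beta_n(\chi_n-\omega\|p_n\|^2),\quad a_n=m_n+m_n^2+M\beta_n^2.$$
Since $m_n\to0$, every slow sequence satisfies (3.10). Lemma 2.2 gives $\Gamma_n\to0$.

*Step 4. Case (b).*

If $\alpha_n\le\alpha<1$ for all $n$, define
$$t_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots.$$
Then $1\le t_n\le1/(1-\alpha)$ and $t_n=1+\alpha_{n+1}t_{n+1}$. By (3.8), the quantity $U_n=\Gamma_n+t_nh_n$ satisfies
$$U_{n+1}-U_n=t_n\big(\Gamma_{n+1}-\|p_n\|^2+m_n^2\big)+\alpha_{n+1}t_{n+1}\|\Delta_{n+1}\|^2.\tag{3.11}$$
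The last term equals $t_{n+1}m_{n+1}\|\Delta_{n+1}\|$. By (3.7) and Young's inequality, it is at most
$$\tfrac c2e_n^2+M(m_n^2+m_{n+1}^2)+\beta_n^2(1+\|p_n\|^2).$$
Put $W_n=U_n+t_n^2m_n^2=\|x_n+t_n\alpha_n\Delta_n\|^2$. From (3.6) and (3.11),
$$W_{n+1}\le W_n-\tfrac c2e_n^2+\beta_n(M\chi_n-\omega\|p_n\|^2)+M(m_n^2+m_{n+1}^2+\beta_n^2).$$
The last summand is negligible. Also $m_n\to0$, so $\sqrt{W_n}-\|p_n\|\to0$. Hence, with $D_n=\frac c2e_n^2$, every slow sequence satisfies (3.10). Lemma 2.2 gives $W_n\to0$, and so $x_n\to0$.

*Step 5. Case (a).*

Take $\alpha=\alpha_*$ and keep $t_n$ and $U_n$ from Step 4. Put
$$A=\frac\alpha{1-\alpha},\qquad\tau_n=\frac{\alpha_n}\alpha\in[0,1],\qquad A_n=\alpha_nt_n.$$
Then $\alpha\tau_n\le A_n\le A\tau_n$ and $t_n=1+A_{n+1}$. The definition of $\alpha_*$ gives
$$\rho(1-\alpha)=\alpha(1+2A),\qquad\alpha+\rho(1-\alpha)=2A.$$
Define
$$\begin{aligned}W_n&=U_n+\big(2AA_n+A(1-\tau_n)\big)\|\Delta_n\|^2\\&=\|x_n+A_n\Delta_n\|^2+\big(A_n(2A-A_n)+A(1-\tau_n)\big)\|\Delta_n\|^2.\end{aligned}$$
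The last coefficient is bounded and is at least $A\alpha$. Thus $W_n$ lies between two positive multiples of $\Gamma_n+\|\Delta_n\|^2$.

Set $S_n=\Gamma_{n+1}-\|p_n\|^2+\rho\|x_{n+1}-p_n\|^2$. We have the identity
$$\|x_{n+1}-p_n\|^2=\alpha\|\Delta_{n+1}-\tau_n\Delta_n\|^2+(1-\alpha)\|\Delta_{n+1}\|^2-\alpha(1-\alpha)\tau_n^2\|\Delta_n\|^2.$$
Substitution into (3.11) gives
$$\begin{aligned}W_{n+1}-W_n={}&t_nS_n-t_n\rho\alpha\|\Delta_{n+1}-\tau_n\Delta_n\|^2-A(1+2A_n)(1-\tau_n)\|\Delta_n\|^2\\&-\big((1+\alpha)(A-A_{n+1})-A(1-\tau_{n+1})\big)\|\Delta_{n+1}\|^2.\end{aligned}$$
The last bracket is nonnegative, because $A-A_{n+1}\ge A(1-\tau_{n+1})\ge0$. Moreover,
$$\|\Delta_{n+1}-\Delta_n\|^2\le2\|\Delta_{n+1}-\tau_n\Delta_n\|^2+2(1-\tau_n)\|\Delta_n\|^2.$$
By (3.3), $\Sigma_n:=\|p_n\|^2-\|s_n\|^2-\rho\|s_n-p_n\|^2\ge0$. Hence (2.4) holds with $a_n=0$ and
$$D_n=\Sigma_n+\tfrac12\min\{\rho\alpha,A\}\|\Delta_{n+1}-\Delta_n\|^2,\qquad\psi_n=t_n(S_n+\Sigma_n).$$
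By (3.2), (3.4) and (3.5),
$$\begin{aligned}\frac{S_n+\Sigma_n}{\beta_n}&=-2\langle b_n,s_n+\rho(s_n-p_n)\rangle+(1+\rho)\beta_n\|b_n\|^2\\&\le\chi_n-3\omega\|p_n\|^2+Me_n(1+\|p_n\|)+M\beta_n(1+\|p_n\|)^2.\end{aligned}\tag{3.12}$$
In particular, $\psi_n^+\le M\beta_n(1+W_n)$.

Let $\{n_k\}$ be slow. For each fixed $j\ge0$, (2.4) gives $\limsup_k(1+W_{n_k+j})/R_k^2\le1$. Hence $\limsup_k\|x_{n_k+j}\|/R_k\le M$, with $M$ independent of $j$. The definition of $D_n$ gives $\Delta_{n_k+j}-\Delta_{n_k}=o(R_k)$, so
$$x_{n_k+j}-x_{n_k}=j\Delta_{n_k}+o(R_k).$$
Thus $\limsup_k\|\Delta_{n_k}\|/R_k\le2M/j$ for all $j\ge1$. It follows that $\Delta_{n_k+j}=o(R_k)$ for every $j\ge0$. Now
$$s_n-p_n=\Delta_{n+1}-\alpha_n\Delta_n+\beta_nb_n,\qquad2ce_n^2\le\Sigma_n+\rho\|s_n-p_n\|^2.$$
These relations give (3.9). Also $\|p_{n_k}\|^2=W_{n_k}+o(R_k^2)$. Hence (3.10) and (3.12) imply (2.5), and $W_n\to0$.

*Step 6. Case (c).*

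The weights $t_n$ may now be infinite, so we use a different function. The assumption on $\{\beta_n\}$ gives
$$\beta_{n+1}/\beta_n\to1,\qquad|1/\beta_{n+1}-1/\beta_n|\le M\beta_n^{-1/2}.$$
Fix $\ell>0$ and put
$$u_n=h_n^+,\quad W_n=\Gamma_n+\frac{u_n^2}{\omega\ell\beta_n},\quad D_n=\tfrac c2e_n^2,\quad\psi_n=W_{n+1}-W_n+D_n,\quad a_n=0.$$
Since $u_n\le2m_n\sqrt{\Gamma_n}$, we have $W_n=(1+o(1))\Gamma_n$. By (3.6), $\Gamma_{n+1}\le\Gamma_n-ce_n^2+o(1+\Gamma_n)$. Therefore $\psi_n^+=o(1+W_n)$.

Write $d_n=\Gamma_{n+1}-\Gamma_n+4m_{n+1}^2$. If $\alpha_{n+1}\ge1/2$, then $\|\Delta_{n+1}\|\le2m_{n+1}$, and (3.8) with $\alpha_{n+1}\le1$ gives $u_{n+1}\le d_n^+$. Otherwise, (3.8) gives $u_{n+1}\le\frac12d_n^++m_{n+1}\|\Delta_{n+1}\|$. In both cases,
$$u_{n+1}^2\le(d_n^+)^2+2m_{n+1}^2\|\Delta_{n+1}\|^2.\tag{3.13}$$

Let $n$ run through a slow sequence. Along it, $\liminf\Gamma_n\ge\ell$ and $\|p_n\|^2=(1+o(1))\Gamma_n$. Step 2 gives $\chi_n=o(\Gamma_n)$. Put $\hat u_n=(u_n-\omega\beta_n\Gamma_n)^+$. By (3.6) and (3.8), eventually
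$$d_n\le u_n-ce_n^2-\tfrac32\omega\beta_n\Gamma_n\le\hat u_n-ce_n^2-\tfrac12\omega\beta_n\Gamma_n.\tag{3.14}$$
In particular, $d_n^+\le\hat u_n$. We have $\hat u_n^2\le u_n^2-2\omega\beta_n\Gamma_n\hat u_n$ and $\hat u_n=o(\sqrt{\beta_n\Gamma_n})$. Hence, eventually,
$$\frac{\hat u_n^2}{\beta_{n+1}}-\frac{u_n^2}{\beta_n}\le\hat u_n\big(o(\sqrt{\Gamma_n})-2\omega\Gamma_n\big)\le-\omega\ell\hat u_n.$$
Combining this with (3.13), (3.14) and $m_{n+1}^2=o(\beta_{n+1})$, we get
$$W_{n+1}-W_n\le-ce_n^2-\tfrac12\omega\beta_n\Gamma_n+o(1)\|\Delta_{n+1}\|^2.$$
By (3.7), eventually $\|\Delta_{n+1}\|^2\le3e_n^2+\beta_n\Gamma_n$. Thus $\psi_n\le-\frac14\omega\beta_n\Gamma_n$ far along the slow sequence, which proves (2.5). Lemma 2.2 gives $\limsup_n\Gamma_n\le\ell$. Since $\ell>0$ is arbitrary, the proof is complete. $\square$

We turn to necessity. In the examples below,
$$C=\mathcal H,\quad\Theta=0,\quad N=1,\quad T_1=T,\quad T0=0,\quad F=I,\quad f=0,\tag{3.15}$$
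with $T$ nonexpansive and $\nu\in(0,1)$. These data also satisfy the hypotheses of [1]. We have $x^*=0$ and $y_n=z_n=p_n$, whatever the step-sizes. If $\gamma_n\sigma_n\equiv\theta$, both algorithms become
$$x_{n+1}=\theta p_n+(1-\theta-\nu\beta_n)Tp_n.\tag{3.16}$$

**Theorem 3.2.** *Let $\gamma_n\sigma_n\equiv\theta$, and let $\{\varepsilon_n\}$ be positive and nonincreasing.*

*(i) Let $\alpha_*<\alpha<1$. There are data (3.15) and initial points in $\mathbb R^3$, depending only on $\alpha$ and $\theta$, such that the run with $\alpha_n=\bar\alpha_n$ converges to $x^*$ only if $\{\varepsilon_n^2\}$ is negligible.*

*(ii) Let $\alpha>1$, let $\{\beta_n\}$ be regular, and suppose that $\varepsilon_n/\beta_n\not\to0$. There are data (3.15) in $\mathbb R$ and a run satisfying (1.1) that does not converge to $x^*$.*

*Proof of (i).* We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$.

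*Step 1. Construction of $T$.*

For complex $\Lambda$ near $1$, put $\kappa=\Lambda^2/((1+\alpha)\Lambda-\alpha)$. If $|\Lambda|=1$, then
$$|(1+\alpha)\Lambda-\alpha|^2\big(1-|\kappa|^2-\rho|1-\kappa|^2\big)=|\Lambda-1|^2\big(\alpha(1+\alpha)-\rho|\Lambda-\alpha|^2\big).$$
Since $\alpha>\alpha_*$, this is positive for $\Lambda\ne1$ near $1$. The inequality $|\kappa|^2+\rho|1-\kappa|^2<1$ is equivalent to $|\kappa-\theta|<1-\theta$. By continuity, there are $\Lambda$ arbitrarily close to $1$ with
$$|\Lambda|>1,\qquad\kappa=\theta+(1-\theta)r,\qquad|r|<1.$$

Choose $\alpha'\in(\alpha,1)$ and $d\in(0,1/4]$ with $\alpha\le\alpha'(1-d)^3$. Consider
$$G_{a,\kappa'}(q)=1-\frac1{\kappa'(1+aq)},\qquad0\le a\le\alpha.$$
If $|\kappa'-1|<d$ and $|1-1/\kappa'|<(1-\alpha')d$, then $G_{a,\kappa'}$ is an $\alpha'$-contraction of the disc $|q|\le d$ into itself. Fix $\Lambda$ as above, so close to $1$ that $\kappa'=\kappa$ satisfies these inequalities and $q_*=1-1/\Lambda$ lies in the disc. Then
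$$\kappa(1+\alpha q_*)=\Lambda,\qquad G_{\alpha,\kappa}(q_*)=q_*.$$

Take $0<\nu\le\min\{(1-\theta)/2,(1-|r|^2)/4\}$. We shall decrease $\nu$ below, in a way that depends only on $\alpha$ and $\theta$. Define
$$\Phi(\xi,b)=\xi+\nu(1-\xi)b^2,\qquad T(\xi,w)=\big(\Phi(P_{[0,1]}\xi,\min\{|w|,1\}),\ rw\big),$$
where $P_{[0,1]}$ is the projection onto $[0,1]$. On $[0,1]^2$, the derivative of $\Phi$ in a direction $(\xi',b')$ has square at most
$$\big((1-\nu b^2)|\xi'|+2\nu b|b'|\big)^2\le|\xi'|^2+4\nu|b'|^2,$$
by the Cauchy–Schwarz inequality. Since $4\nu+|r|^2\le1$, the mapping $T$ is nonexpansive. Clearly $T0=0$.

Start from $x_0=x_1=(0,1)$, take $\alpha_n=\bar\alpha_n$, and write $x_n=(\xi_n,w_n)$.

*Step 2. The second coordinate.*

Put $\kappa_n=\kappa-\nu\beta_nr$ and $q_n=1-w_{n-1}/w_n$, so that $q_1=0$. By (3.16),
$$w_{n+1}=\kappa_n(1+\alpha_nq_n)w_n,\qquad q_{n+1}=G_{\alpha_n,\kappa_n}(q_n).$$
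For small $\nu$, every $\kappa_n$ satisfies the inequalities required of $\kappa'$. Induction gives $w_n\ne0$ and $|q_n|\le d$. Consequently,
$$|w_{n+1}|\ge\tfrac12|w_n|,\qquad|w_n-w_{n-1}|\le|w_n|.\tag{3.17}$$
If $\alpha_j=\alpha$ for $n-J\le j\le n$, the contraction property gives $|q_n-q_*|\le2d(\alpha')^J+O(\nu)$, uniformly in $n$ and $J$. Taking $J$ large and $\nu$ small, we obtain $\Lambda_0>1$ such that
$$|w_{n+1}|\ge\Lambda_0|w_n|\quad\text{whenever }\alpha_{n-J}=\dots=\alpha_n=\alpha.\tag{3.18}$$

*Step 3. The first coordinate.*

Let $\pi_n=\xi_n+\alpha_n(\xi_n-\xi_{n-1})$. As long as $\pi_n\in[0,1]$, we have
$$\xi_{n+1}=\pi_n-\nu\beta_n\pi_n+\phi_n,\tag{3.19}$$
where
$$\phi_n=\nu(1-\theta-\nu\beta_n)(1-\pi_n)\min\{1,|1+\alpha_nq_n|^2|w_n|^2\}.$$
In that case, $\xi_{n+1}\ge(1-\nu)\pi_n$ and $1-\xi_{n+1}\ge(1-\nu)(1-\pi_n)$.

We check that $\pi_n\in[0,1]$ for all $n$. Put $h=1-\alpha$, so that $(1+h)(1-\alpha h)=1+h^3$. Decrease $\nu$ until $(1-\nu)(1+h^3)\ge1$. Suppose that
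$$\xi_n\in[0,1],\qquad\xi_{n-1}\le(1+h)\xi_n,\qquad1-\xi_{n-1}\le(1+h)(1-\xi_n),$$
as is true for $n=1$. Then $\pi_n\ge(1-\alpha h)\xi_n\ge0$ and $1-\pi_n\ge(1-\alpha h)(1-\xi_n)\ge0$. The bounds following (3.19) give the same three properties at $n+1$.

From now on, assume $x_n\to0$. For large $n$, $\phi_n$ lies between two positive multiples of $|w_n|^2$. With the weights $t_n$ from the proof of Theorem 3.1, the sequence $\xi_n+t_n(\pi_n-\xi_n)$ tends to zero and has increments $t_n(\xi_{n+1}-\pi_n)$. Hence
$$\sum_{n=k}^lt_n(\phi_n-\nu\beta_n\pi_n)=o(1)\quad(k\to\infty),\tag{3.20}$$
uniformly in $l\ge k$. Since $\pi_n\to0$, it follows that $\{|w_n|^2\}$ is negligible.

Put $V_n=|\xi_n-\xi_{n-1}|$. By (3.19), $V_{n+1}\le\alpha V_n+\phi_n+\nu\beta_n\pi_n$. Sum this inequality and use (3.20) to bound the sum of the nonnegative terms $\nu\beta_n\pi_n$. We obtain
$$\sum_{n=k}^lV_n\le o(1)+M\sum_{n=k}^l|w_n|^2.\tag{3.21}$$
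Thus $\{V_n\}$ is negligible as well.

*Step 4. The sequence $\{\varepsilon_n^2\}$ is negligible.*

Call $n$ *low* if $|w_n|<\varepsilon_n/2$, and *clipped* if $\alpha_n<\alpha$. A clipped index has $\|\Delta_n\|>\varepsilon_n$. If it is also low, then $V_n>\varepsilon_n/2$ by (3.17).

Let $I$ be a maximal interval of low indices, with first element $k$. For $n\in I$, let $N_n$ be the number of clipped indices in $[k,n]$. The growth estimate (3.18) applies to all but at most $J+(J+1)N_n$ of the steps from $k$ to $n$. Each remaining step at worst halves $|w_j|$. Since $|w_n|<\varepsilon_k$, we obtain
$$n-k+1\le M_k+MN_n,\qquad M_k:=M\big(1+\log(\varepsilon_k/|w_k|)\big).$$
This holds for every $n\in I$. Abel summation with the nonincreasing weights $\varepsilon_j$ gives
$$\sum_{j=k}^n\varepsilon_j\le M_k\varepsilon_k+M\sum_{\substack{k\le j\le n\\ j\text{ clipped}}}\varepsilon_j\le M_k\varepsilon_k+2M\sum_{j=k}^nV_j.\tag{3.22}$$

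On $I$ we have $|w_j|^2\le|w_j|\varepsilon_j$, and $w_j\to0$. If $I$ is infinite, (3.21) and (3.22) therefore give $\sum\varepsilon_j<\infty$, and we are done.

Suppose that all maximal low intervals are finite. If $k>1$, then $k-1$ is not low, so $\varepsilon_k\le4|w_k|$ by (3.17). Thus the constants $M_k$ are bounded. By (3.21) and (3.22), $\sum_{j\in I}\varepsilon_j\to0$ as $\min I\to\infty$. Multiplying (3.22) by $\varepsilon_k$ also gives
$$\sum_{j\in I}\varepsilon_j^2\le M\sum_{j\in I}(|w_j|^2+V_j).$$
At indices that are not low, $\varepsilon_j^2\le4|w_j|^2$. Any interval $[k',l]$ meets at most two maximal low intervals that it does not contain, and their contribution tends to zero as $k'\to\infty$. Hence
$$\sum_{j=k'}^l\varepsilon_j^2\le o(1)+M\sum_{j=k'}^l(|w_j|^2+V_j),$$
uniformly in $l$. By Step 3, $\{\varepsilon_n^2\}$ is negligible. $\square$

*Proof of (ii).* Take $T=I$, $\nu=(\alpha-1)^2/(2\alpha^2)<1/2$ and $x_0=x_1=1$. Then $x_{n+1}=(1-\nu\beta_n)p_n$. Choose $\delta>0$ such that $\varepsilon_n\ge\delta\beta_n$ infinitely often. With $K$ from (2.3), put
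$$\alpha'=\frac{1+\alpha}2,\qquad\delta_0=\frac{(\alpha-\alpha')\delta}{2\alpha},\qquad\delta_1=\min\Big\{\frac{\delta_0}2,\frac\delta{16K}\Big\}.$$
We show that every finite run satisfying (1.1) and ending at $x_{k_0}\ne0$ can be extended to a later iterate of modulus at least $\delta_1$. Repeating the extension proves (ii).

*Step 1. A lower bound.*

Continue the run provisionally with $\alpha_n=\bar\alpha_n$. Put $Y_n=\alpha x_{n-1}-x_n$. The quantity $Z_n=|Y_n|+|\Delta_n|$ is a norm of $(x_{n-1},x_n)$. If $\alpha_n=\alpha$, then
$$Y_{n+1}=Y_n+\nu\beta_np_n,\quad\Delta_{n+1}=\alpha\Delta_n-\nu\beta_np_n,\quad(\alpha-1)p_n=Y_n+\alpha^2\Delta_n.$$
The triangle inequality gives
$$Z_{n+1}\ge|Y_n|+\Big(\alpha-\frac{2\nu\alpha^2}{\alpha-1}\Big)|\Delta_n|=Z_n.$$
If $\alpha_n<\alpha$, then $\varepsilon_n=|p_n-x_n|\le2|x_{n+1}|+|x_n|\le MZ_{n+1}$. As $\{\varepsilon_n\}$ is nonincreasing, there is $c'>0$ such that
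$$\max\{|x_{n-1}|,|x_n|\}\ge c'\varepsilon_n,\quad\forall n\ge k_0.\tag{3.23}$$

*Step 2. An excursion.*

Take a large $n$ with $\varepsilon_n\ge\delta\beta_n$, and write $b=\beta_n$. On the interval $I_n$ of Lemma 2.1, we have $\varepsilon_j\ge\delta b$ and $\frac23b\le\beta_j\le2b$. By (3.23), one of the first two indices $k$ of $I_n$ satisfies $|x_k|\ge c'\delta b$. By symmetry, assume $x_k<0$.

Keep the run up to $x_k$, set $\alpha_k=0$, and use $\alpha_j=\bar\alpha_j$ afterwards. Then
$$\Delta_{k+1}=\nu\beta_k|x_k|\ge\tfrac23\nu c'\delta b^2.$$
If $p_j\ge\delta_0$ for some $j\in(k,n]$, then $x_{j+1}\ge\delta_1$, as required. Otherwise, we claim that
$$\Delta_{j+1}\ge\min\{\alpha'\Delta_j,\delta b/2\},\quad k<j\le n.\tag{3.24}$$

We argue by induction, so that $\Delta_j>0$. We have
$$\Delta_{j+1}\ge\min\{\alpha\Delta_j,\delta b\}-bp_j^+,\qquad p_j^+\le\delta_0\le\delta/2.$$
It thus suffices to show $bp_j^+\le(\alpha-\alpha')\Delta_j$. If $\Delta_j\ge\delta b/2$, this follows from the choice of $\delta_0$. If $\Delta_j<\delta b/2$, the induction hypothesis gives $\Delta_{i+1}\ge\alpha'\Delta_i$ for $k<i<j$. Since $x_k<0$, we then have
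$$p_j\le\Big(\frac{\alpha'}{\alpha'-1}+\alpha\Big)\Delta_j,$$
and the required bound holds because $b$ is small. This proves (3.24).

After $O(\log(1/b))$ steps, the increments therefore stay at least $\delta b/2$ up to time $n$. Since $n-k\ge1/(2Kb)-2$, we obtain $x_n-x_k\ge\delta/(8K)$ when $n$ is large enough. Hence $\max\{|x_k|,|x_n|\}\ge\delta_1$. $\square$

For fixed $\mathcal H$, $\{\beta_n\}$, $\{\gamma_n\}$ and $\{\sigma_n\}$, call rule (1.1) *safe* if $x_n\to x^*$ for all data satisfying the standing assumptions, all initial points and all choices $\alpha_n\in[0,\bar\alpha_n]$.

**Corollary 3.1.** *Let $\dim\mathcal H\ge3$ and $\gamma_n\sigma_n\equiv\theta$, and let $\{\varepsilon_n\}$ be positive and nonincreasing. The following statements hold for each of Algorithms 3.1 and 3.2.*

- *(i) If $\alpha\le\alpha_*$, rule (1.1) is safe.*
- *(ii) If $\alpha_*<\alpha<1$, it is safe if and only if $\{\varepsilon_n^2\}$ is negligible.*
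- *(iii) If $\alpha_*<\alpha\le1$ and $\{\beta_n\}$ is regular, it is safe if and only if $\varepsilon_n=o(\sqrt{\beta_n})$.*
- *(iv) If $\alpha>1$ and $\{\beta_n\}$ is regular, it is safe if and only if $\varepsilon_n=o(\beta_n)$.*

*Proof.* Sufficiency follows from Theorem 3.1, since regularity implies that $\beta_n^{-1/2}$ has bounded increments. For necessity, embed the examples of Theorem 3.2 in $\mathcal H$ and compose $T$ with the orthogonal projection onto their subspace. This gives (ii) and (iv). For (iii), a safe rule remains safe when $\alpha$ is decreased to a number in $(\alpha_*,1)$. Hence $\{\varepsilon_n^2\}$ is negligible by (ii), and Lemma 2.1 gives $\varepsilon_n^2=o(\beta_n)$. $\square$

**Remark 3.2.** In the setting of Corollary 3.1, take $\beta_n=1/(n+1)$. The tolerance $\varepsilon_n=((n+1)\log(n+1))^{-1/2}$ is neither $o(\beta_n)$ nor square summable, and it is safe exactly when $\alpha\le1$. The tolerance $\varepsilon_n=(n+1)^{-1/2}$ is safe exactly when $\alpha\le\alpha_*$.

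## REFERENCES

[1] L.C. Ceng, Modified inertial subgradient extragradient algorithms for pseudomonotone equilibrium problems with the constraint of nonexpansive mappings, *J. Nonlinear Var. Anal.* 5 (2021), 281–297.

[2] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* 12 (1976), 747–756.

[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011), 318–335.

[4] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization* 57 (2008), 749–776.

[5] V. Dadashi, O.S. Iyiola, Y. Shehu, The subgradient extragradient method for pseudomonotone equilibrium problems, *Optimization* 69 (2020), 901–923.

[6] L.O. Jolaoso, M. Aphane, A self-adaptive inertial subgradient extragradient method for pseudomonotone equilibrium and common fixed point problems, *Fixed Point Theory Appl.* (2020), doi: 10.1186/s13663-020-00676-y.

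[7] B. Tan, X. Qin, Self adaptive viscosity-type inertial extragradient algorithms for solving variational inequalities with applications, *Math. Model. Anal.* 27 (2022), 41–58.

[8] V.A. Uzor, T.O. Alakoya, O.T. Mewomo, Strong convergence of a self-adaptive inertial Tseng's extragradient method for pseudomonotone variational inequalities and fixed point problems, *Open Math.* 20 (2022), 234–257.

[9] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001), 3–11.

[10] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, *Math. Program.* 184 (2020), 243–287.

[11] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, *Set-Valued Var. Anal.* 32 (2024), Article 10.

[12] C. Izuchukwu, G. Ogwo, B. Zinsou, A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem, arXiv:2310.20368.

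[13] P.E. Maingé, Regularized and inertial algorithms for common fixed points of nonlinear operators, *J. Math. Anal. Appl.* 344 (2008), 876–887.

[14] Y. Shehu, X.H. Li, Q.L. Dong, An efficient projection-type method for monotone variational inequalities in Hilbert spaces, *Numer. Algorithms* 84 (2020), 365–388.

[15] H. Attouch, J. Peypouquet, Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators, *Math. Program.* 174 (2019), 391–432.

[16] H.J. Kushner, D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

[17] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* 16 (2008), 899–912.

[18] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* 2013 (2013), Article ID 942315.

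[19] J. Yang, H. Liu, The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space, *Optim. Lett.* 14 (2020), 1803–1816.

[20] M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, *J. Optim. Theory Appl.* 90 (1996), 31–43.
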